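# Near-Optimal Decisions with Few Noise Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the subtree game of Fischer and Paleologou, a player sees a noisy labelling of a complete binary tree with $n$ nodes and must guess which half contains the winning leaf. Her optimal decision may change many times as the error probability $p$ varies. We ask how much she loses if, for each view, her decision may change only $m$ times. Loss is measured in conditional probability of winning, in the worst case over all views and all $p\in(0,1/2)$. For $m\sim x\sqrt{\ln n\,\ln\ln n}$ with $x>0$ fixed, we prove that the least possible loss converges to the theta quotient $\vartheta_4/\vartheta_3$ at the nome $e^{-1/(4x^2)}$. We derive this from a more general result. In a specified range of parameters, we determine, with its exact leading constant, how many times the probability of an event under a Gibbs distribution can swing between $(1+\varepsilon)/2$ and $(1-\varepsilon)/2$ as the temperature varies.

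## 1 Introduction

A decision that is based on unreliable data may depend on just how unreliable the data are. Fischer and Paleologou [FP91] exhibit this in a simple game on a tree. They show that, with the observed labels held fixed, the Bayesian optimal move can alternate between Left and Right arbitrarily often as the error probability $p$ increases. Their construction places the roots of a polynomial, and gives no estimate of what is at stake between two roots. A player who ignored most of the alternations might lose almost nothing.

In this paper, we ask how simple a nearly optimal rule can be. After seeing the labels, the player divides the range of $p$ into at most $m+1$ intervals and assigns one move to each. We compare her chance of winning with that of the optimal player, in the worst case over the labels and over $p$. The answer has a closed form. If the tree has $n$ nodes and $m\sim x\sqrt{\ln n\ln\ln n}$ for a fixed $x>0$, her loss tends to

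$$\prod_{j\ge1}\tanh^2\frac{2j-1}{8x^2}.$$

This is about $0.93$ at $x=1/4$, $0.17$ at $x=1/2$, and $10^{-4}$ at $x=1$. Equivalently, we determine how often the optimal player can pass from a fixed level of confidence in one move to the same confidence in the other. At 99% confidence, the maximum is asymptotic to about $0.217\sqrt{\ln n\ln\ln n}$.

The posterior distribution in the game is a Gibbs distribution, and we solve the problem at that level of generality. Consider a partition function of degree $d$ with total weight at most $e^H$ and ground-state weight at least 1. Under the growth conditions of Definition 5, the largest number of swings of an event's probability between $(1+\varepsilon)/2$ and $(1-\varepsilon)/2$ is asymptotic to

$$\frac1\pi\sqrt{2\mu H\ln\frac{d}{\sqrt{\mu H}}},$$

where $\mu$ is the conformal modulus of the unit disc slit along $[-\varepsilon,\varepsilon]$.

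Several earlier results are close to ours. Schur [Sch33] bounds the number of real roots of an integer polynomial of degree $d$ and absolute coefficient sum $e^H$ by $O(\sqrt{dH})$; see also Borwein, Erdélyi, and Kós [BEK99]. For our trees this gives $O(\ln n)$, whatever the stakes. Štefankovič, Vempala, and Vigoda [SVV09, Lemma 4.3] approximate the logarithm of a partition function by $O(\sqrt{H\ln d})$ linear pieces in order to construct cooling schedules. The scale $\sqrt{H\ln d}$ is thus familiar from their work. What we add is the exact asymptotic count of swings, including its dependence on $\varepsilon$, and examples that attain it on trees.

Our methods also have precedents. Dytso, Yagli, Poor, and Shamai [DYPS20] and Polyanskiy and Wu [PW20] use Jensen-type inequalities to bound, up to constant factors, the number of critical points of mixtures. Kashyap and Krishnapur [KK20] obtain mixtures with many modes from equally spaced Gaussians, which is the idea behind each block of our construction. Moduli of ring domains are classical in Zolotarev's problems on rational functions [Gon69]. The step that makes our upper bound exact is to count the crossings of every level in $[-\varepsilon,\varepsilon]$, each with its own majorant, and then to average over the levels with a Green equilibrium measure.

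## 2 Rules, Swings, and Systems

This section fixes our notation and collects the classical facts that we need.

### 2.1 The game

Let $T$ be a complete binary tree of depth $k$, with $n=2^{k+1}-1$ nodes and with left and right subtrees $L$ and $R$. A winning leaf is chosen uniformly. The nodes on the path from the root to that leaf are labelled 1, and all other nodes are labelled 0. Each label is then flipped independently with probability $p\in(0,1/2)$, giving the *view* $\theta$. In *Game I* of [FP91], the player sees $\theta$ and chooses $L$ or $R$. She wins if her choice contains the winning leaf.

Put $c=((1-p)/p)^2$ and $\beta=\ln c$. As $p$ decreases from $1/2$ to 0, $\beta$ increases from 0 to $\infty$. For $X\in\{L,R\}$, let

$$\Phi_X(c)=\sum_{v\in leaves(X)}c^{f(v)},$$

where $f(v)$ is the number of 1's that $\theta$ places on the path from the root of $X$ to $v$. By [FP91, Theorems 6 and 8], the conditional probability that $X$ contains the winning leaf is $\Phi_X/(\Phi_L+\Phi_R)$. We call

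$$B=\frac{\Phi_L-\Phi_R}{\Phi_L+\Phi_R}$$

the *bias* of the view, and regard it as a function of $\beta$. The *loss* of a move is $|B|$ if the move chooses the less probable subtree, and 0 otherwise.

**Definition 1** An *$m$-threshold rule* for a view is a partition of $(0,1/2)$ into at most $m+1$ intervals, together with one move for each interval. We write

$$\mathrm{loss}_k(m)=\max_\theta\ \inf_{\text{rule}}\ \sup_p\ (\text{loss of the rule's move at }p),$$

where $\theta$ ranges over the views of depth $k$, and the rule over the $m$-threshold rules for $\theta$.

**Definition 2** Let $0<\varepsilon<1$. A function *makes $m$ swings of margin $\varepsilon$* if there are $m+1$ increasing points at which its values are alternately $\ge\varepsilon$ and $\le-\varepsilon$, starting with either sign. $S_k(\varepsilon)$ is the largest number of such swings made on $(0,\infty)$ by the bias of a view of depth $k$.

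**Lemma 1** *If $S_k(\varepsilon)>m$, then $\mathrm{loss}_k(m)\ge\varepsilon$. If $S_k(\varepsilon)\le m$, then $\mathrm{loss}_k(m)\le\varepsilon$.*

**Proof:** Suppose that a view makes $m+1$ swings. Any $m$-threshold rule puts two consecutive points of the $m+2$ in one interval. It loses at least $\varepsilon$ at one of the two.

For the second claim, note that $B$ is a rational function of $c$. Hence $\{B\ge\varepsilon\}$ and $\{B\le-\varepsilon\}$ are disjoint finite unions of relatively closed intervals. List these intervals in order, and put a threshold between any two neighbours of opposite sign. This uses at most $S_k(\varepsilon)$ thresholds, and it allows an optimal move wherever $|B|\ge\varepsilon$. ■

### 2.2 Systems

**Definition 3** Let $H\ge1$ be real and let $d$ be a positive integer. An *$(H,d)$-system* is a pair of polynomials $U,V$ of degree at most $d$, with nonnegative coefficients, such that

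$$U(0)+V(0)\ge1\qquad\text{and}\qquad U(1)+V(1)\le e^H.$$

Its *partition function* and *bias* are

$$Z(\beta)=U(e^{-\beta})+V(e^{-\beta}),\qquad B(\beta)=\frac{U(e^{-\beta})-V(e^{-\beta})}{Z(\beta)}.$$

$S(H,d,\varepsilon)$ is the largest number of swings of margin $\varepsilon$ made on $(0,\infty)$ by the bias of such a system.

Thus $(1+B)/2$ is the Gibbs probability of an event, at inverse temperature $\beta$, in a model with energies $0,\dots,d$. The bias is defined for all real $\beta$ and has a limit $B(\infty)$.

**Example 1** Given a view of depth $k\ge2$, divide $\Phi_L$ and $\Phi_R$ by the largest power of $c$ occurring in either. As polynomials in $1/c$, the quotients form a $(k\ln2,k)$-system with the same bias as the view.

### 2.3 The constant

Let $K(r)=\int_0^{\pi/2}(1-r^2\sin^2\phi)^{-1/2}\,d\phi$ be the complete elliptic integral of the first kind.

**Definition 4** For $0<\varepsilon<1$, put

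$$\mu=\mu(\varepsilon)=\frac\pi4\cdot\frac{K(\sqrt{1-\varepsilon^4})}{K(\varepsilon^2)},\qquad J=J(\varepsilon)=\frac{\pi^2}{2\mu}.$$

The function $\mu$ decreases continuously from $\infty$ to 0. The usual expansions of $K$ give

$$\mu=\ln\frac2\varepsilon+o(1)\quad(\varepsilon\to0),\qquad J=2\ln\frac4{1-\varepsilon}+o(1)\quad(\varepsilon\to1).\tag{1}$$

We use two classical descriptions of this constant, one for each direction of the proof.

The first is potential-theoretic. The unit disc slit along $[0,r]$ has modulus $\frac\pi2K(\sqrt{1-r^2})/K(r)$ [LV73, Chapter II]. For $r=\varepsilon^2$, the squaring map makes the disc slit along $[-\varepsilon,\varepsilon]$ a double cover of this ring, so the latter domain has modulus $\mu$. Let

$$G(x,t)=\ln\left|\frac{1-tx}{x-t}\right|\ \ge0\qquad(|x|\le1,\ |t|<1,\ x,t\text{ real})$$

be the Green function of the disc. The Green equilibrium measure of the slit [ST97, Section II.5] is a probability measure $\omega$ on $[-\varepsilon,\varepsilon]$ such that

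$$\int G(x,t)\,d\omega(t)\le\mu\qquad\text{for all }x\in[-1,1].\tag{2}$$

In particular, $\omega$ has no atoms.

The second description uses theta functions. For $a>0$, let

$$\Psi(a)=\frac{\sum_{j\in\mathbb Z}(-1)^je^{-aj^2/2}}{\sum_{j\in\mathbb Z}e^{-aj^2/2}}=\prod_{j\ge1}\tanh^2\frac{(2j-1)a}{4}.\tag{3}$$

This is $\vartheta_4/\vartheta_3$ at the nome $e^{-a/2}$, and the product is Jacobi's. For an elliptic modulus $r$ with $r'=\sqrt{1-r^2}$, Jacobi's identity says that $\vartheta_4/\vartheta_3=\sqrt{r'}$ at the nome $\exp(-\pi K(r')/K(r))$ [WW27, Chapters 21–22]. Taking $r'=\varepsilon^2$ gives

$$\Psi(J)=\varepsilon.\tag{4}$$

**Lemma 2** *Put $\Delta=\ln(2/(1-\varepsilon))$. Then $\Delta\le J/2+\ln2$. Moreover, for $0<\eta\le1$,*

$$\Psi((1+\eta)J)-\varepsilon\ \ge\ e^{-\mu-J}\ln(1+\eta).$$

**Proof:** By (3) and (4), $\varepsilon\le\tanh(J/4)\le1-e^{-J/2}$. This is the first claim.

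Every factor in (3) increases with $a$, and $(\ln\tanh u)'=2/\sinh2u\ge e^{-2u}/u$. Using only the first factor,

$$\ln\frac{\Psi((1+\eta)J)}{\varepsilon}\ge\int_{J/4}^{(1+\eta)J/4}\frac{e^{-2u}}u\,du\ge e^{-J}\ln(1+\eta).$$

Taking $x=0$ in (2) gives $\varepsilon\ge e^{-\mu}$. The second claim now follows from $y-1\ge\ln y$. ■

**Definition 5** Put $\Lambda=\ln(d/\sqrt{\mu H})$. A sequence of triples $(H,d,\varepsilon)$ is *admissible* if

$$\Lambda\to\infty\qquad\text{and}\qquad(\mu+1/\mu+\ln H)\,\Lambda=o(H).$$

For example, $(k\ln2,k,\varepsilon)$ is admissible for every fixed $\varepsilon$ as $k\to\infty$. Along any admissible sequence, $\mu$, $J$, $\Delta$, and $\ln H$ are all $o(H/\Lambda)$.

## 3 Upper Bound: Counting Swings

In this section, we fix an $(H,d)$-system with nonconstant bias. For $|t|<\varepsilon$, define

$$g_t(z)=(1-t)U(e^{-z})-(1+t)V(e^{-z}),\qquad M_t(x)=(1-t)U(e^{-x})+(1+t)V(e^{-x}).$$

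For real $x$, we have $g_t=Z\cdot(B-t)$ and $M_t=Z\cdot(1-tB)$. Each swing therefore produces a positive zero of $g_t$. The argument rests on the two relations

$$|g_t(z)|\le M_t(\operatorname{Re}z),\qquad\ln\frac{M_t(x)}{|g_t(x)|}=G(B(x),t).\tag{5}$$

The function $\ln M_t$ is convex and nonincreasing, since $M_t$ is a nonnegative combination of the functions $e^{-jx}$, $j\ge0$. For $\delta\ge0$, Definition 3 gives

$$M_t(-\delta)\le2e^{H+\delta d},\qquad M_t(\infty)\ge1-\varepsilon.\tag{6}$$

### 3.1 The crossings of one level

Lemma 3 counts the zeros of $g_t$ up to a point $b$, and Lemma 4 counts the rest.

**Lemma 3** *Let $b,\delta>0$ and $0<\alpha<\pi/2$. Put $I=[\ln\delta-1,\ \ln(b+\delta)+1]$. The number $n_1$ of zeros of $g_t$ in $(0,b]$ satisfies*

$$\pi\alpha\,(1-e^{-\pi/(2\alpha)})\,n_1\ \le\ \int_IG(B(e^s-\delta),t)\,ds+(H+\delta d+\Delta)\ln\sec\alpha.$$

**Proof:** Let $\hat g(w)=g_t(e^w-\delta)$, and let $F(x)=\ln M_t(x-\delta)$ for $x\ge0$. By (5), $\hat g$ is bounded on the strip $|\operatorname{Im}w|\le\alpha$, and

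$$\ln|\hat g(s\pm i\alpha)|\le F(e^s\cos\alpha)\qquad(s\in\mathbb R).$$

Fix a real $s$, and map the strip onto the unit disc by $w\mapsto\tanh(\pi(w-s)/4\alpha)$. Jensen's inequality for bounded analytic functions gives

$$\ln|\hat g(s)|+\sum_\rho\Gamma(s-\rho)\le\int_{\mathbb R}P(u)\,F(e^{s+u}\cos\alpha)\,du,$$

where

$$\Gamma(u)=\ln\coth\frac{\pi|u|}{4\alpha},\qquad P(u)=\frac1{2\alpha\cosh(\pi u/2\alpha)}.$$

Here we retain only the $n_1$ zeros $\rho$ of $\hat g$ that lie in $(\ln\delta,\ln(b+\delta)]$. The other zeros would contribute nonnegative terms to the left side. Using (5), we obtain, for all but finitely many $s$,

$$\sum_\rho\Gamma(s-\rho)\le G(B(e^s-\delta),t)+A(s),\tag{7}$$

where

$$A(s)=\int_{\mathbb R}P(u)\,F(e^{s+u}\cos\alpha)\,du-F(e^s).$$

The function $P$ is an even probability density, and $\int P(u)e^u\,du=\sec\alpha$. Since $F$ is convex, it follows that $A(s)\ge0$ for every $s$.

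Next, $F$ is nonincreasing, and by (6) its total drop $D=F(0)-F(\infty)$ is at most $H+\delta d+\Delta$. For every real $v$, the function $s\mapsto F(e^{s+v})-F(e^s)$ has constant sign and integral $-vD$. By Fubini's theorem,

$$\int_IA\le\int_{\mathbb R}A=-D\int_{\mathbb R}P(u)\,(u+\ln\cos\alpha)\,du=D\ln\sec\alpha.\tag{8}$$

Finally, $\Gamma(u)=2\sum_{j\ge1\text{ odd}}j^{-1}e^{-j\pi|u|/2\alpha}$. Integrating term by term gives $\int_{\mathbb R}\Gamma=\pi\alpha$ and $\int_{|u|>1}\Gamma\le\pi\alpha e^{-\pi/(2\alpha)}$. Each $\rho$ lies in $I$ at distance at least 1 from its ends. The lemma follows by integrating (7) over $I$ and applying (8). ■

**Lemma 4** *Let $b>0$ and $t\ne B(\infty)$. The number $n_2$ of zeros of $g_t$ in $(b,\infty)$ satisfies*

$$b\,n_2\le H+\Delta+G(B(\infty),t).$$

**Proof:** The polynomial $Q=(1-t)U-(1+t)V$ has at least $n_2$ zeros in $(0,e^{-b})$. On the unit circle, $|Q|\le2e^H$. By (5) and (6), $|Q(0)|\ge(1-\varepsilon)e^{-G(B(\infty),t)}$. Jensen's formula gives $b\,n_2\le\ln(2e^H/|Q(0)|)$, as required. ■

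### 3.2 Averaging over the levels

For a single $t$, the integral in Lemma 3 can be large, because $B$ may stay close to $t$. Inequality (2) shows that it cannot be large on average.

**Theorem 5** *For all $H,d,\varepsilon$, all $b,\delta>0$, and all $0<\alpha<\pi/2$,*

$$S(H,d,\varepsilon)\le\frac{\mu\,(2+\ln(1+b/\delta))+(H+\delta d+\Delta)\ln\sec\alpha}{\pi\alpha\,(1-e^{-\pi/(2\alpha)})}+\frac{H+\Delta+\mu}{b}.$$

**Proof:** Suppose that a system makes $m\ge1$ swings. Then $m\le n_1+n_2$ for every $t\in(-\varepsilon,\varepsilon)$. Substitute the bounds of Lemmas 3 and 4, which hold for $\omega$-almost every $t$, and integrate with respect to $\omega$. Since $G\ge0$, we may exchange the integrals over $s$ and $t$. Now apply (2), and note that $I$ has length $2+\ln(1+b/\delta)$. ■

**Corollary 6** *Along an admissible sequence, $S(H,d,\varepsilon)\le(1+o(1))\sqrt{H\Lambda/J}$.*

**Proof:** In Theorem 5, take

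$$b=\sqrt{H/\mu},\qquad\delta=\frac{H}{d\Lambda},\qquad\alpha=\sqrt{2\mu\Lambda/H}.$$

Then $b/\delta=\Lambda e^\Lambda$, $\delta d+\Delta=o(H)$, and $\alpha\to0$. The first term of the bound is

$$(1+o(1))\,\frac{\mu\Lambda+H\alpha^2/2}{\pi\alpha}=(1+o(1))\,\frac{\sqrt{2\mu H\Lambda}}\pi=(1+o(1))\sqrt{H\Lambda/J}.$$

The second term is $O(\sqrt{\mu H})$, which is negligible because $\Lambda\to\infty$. ■

## 4 Lower Bound: Building Swings

Equations (3) and (4) suggest what an extremal system should look like. At each of many temperatures, the weights of successive energy levels should form a discrete Gaussian, with the levels assigned alternately to $U$ and $V$. We arrange this in blocks. Within a block the energies are in exact arithmetic progression, which preserves the cancellation in (3) even when $\varepsilon$ is very small.

Throughout this section, we fix an admissible sequence and a number $\eta\in(0,1/4)$. Implied constants may depend on $\eta$. The word "eventually" refers to the sequence.

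### 4.1 The construction

Put

$$J'=(1+\eta)J,\qquad W=\lfloor\Lambda/\eta\rfloor,\qquad\ell=\left\lfloor\eta\sqrt{\frac{(1-3\eta)H}{J'\Lambda}}\right\rfloor,\qquad N=W\ell.$$

Both $W$ and $\ell$ tend to infinity. Also,

$$\ell^2J'=\Theta(H/\Lambda),\qquad\ell=O(\sqrt{\mu H/\Lambda}),\qquad N=O(\sqrt{\mu H\Lambda})=o(H).\tag{9}$$

There will be $W$ blocks of $\ell$ steps each. Define

$$y_\nu=\frac Hd(1+\eta)^\nu\quad(0\le\nu\le W),\qquad s_\nu=\left\lceil\frac{\ell J'}{\eta y_\nu}\right\rceil\quad(0\le\nu<W).$$

We define points $\beta_j$, integer energies $E_j$, and weights $w_j$ for $0\le j\le N$. The boundary values are $\beta_0=H/d$, $E_N=0$, and $w_N=1$. For $\nu\ell\le j<(\nu+1)\ell$, we require

$$\beta_{j+1}=\beta_j+\frac{J'}{s_\nu},\qquad E_j=E_{j+1}+s_\nu,\qquad\ln w_j=\ln w_{j+1}+s_\nu\,\frac{\beta_j+\beta_{j+1}}2.\tag{10}$$

Thus $w_0\ge w_j\ge1$ for all $j$. Finally, let $a_j=\lceil e^{\eta H}w_j\rceil$, and put

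$$U(y)=\sum_{j\text{ even}}a_jy^{E_j},\qquad V(y)=\sum_{j\text{ odd}}a_jy^{E_j}.$$

**Lemma 7** *Eventually, $(U,V)$ is an $(H,d)$-system.*

**Proof:** The constant term of $U+V$ is $a_N\ge1$. By (9) and the identity $\sqrt{\mu H}=de^{-\Lambda}$, the degree is

$$E_0=\ell\sum_\nu s_\nu\le\frac{\ell^2J'}\eta\sum_\nu\frac1{y_\nu}+N=O(d/\Lambda)+O(de^{-\Lambda}\sqrt\Lambda)=o(d).$$

It remains to bound the total weight. Across block $\nu$, the points $\beta_j$ advance by $\ell J'/s_\nu\le\eta y_\nu$. By induction, $\beta_{\nu\ell}\le y_\nu$ for all $\nu$. Therefore

$$\ln w_0\le\sum_{\nu<W}\ell s_\nu y_{\nu+1}\le\frac{(1+\eta)W\ell^2J'}\eta+\ell\sum_{\nu=1}^Wy_\nu.$$

The first term is at most $(1+\eta)(1-3\eta)H\le(1-2\eta)H$. Since $y_W\le(H/d)e^\Lambda=\sqrt{H/\mu}$, the second term is $O(\ell y_W)=O(H/\sqrt\Lambda)=o(H)$. Hence

$$U(1)+V(1)\le2(N+1)e^{\eta H}w_0\le e^{(1-\eta+o(1))H}.$$ ■

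### 4.2 The bias of the construction

Let $h=\lceil\eta\ell\rceil$. We call an index $i$ *interior* if $\nu\ell+h\le i\le(\nu+1)\ell-h$ for some $\nu<W$.

**Lemma 8** *Eventually, every interior index $i$ satisfies $(-1)^iB(\beta_i)\ge\varepsilon+e^{-H/2}$.*

**Proof:** Let

$$\tau_j=\frac{w_je^{-\beta_iE_j}}{w_ie^{-\beta_iE_i}}.$$

By (10), for $\nu\ell\le j<(\nu+1)\ell$,

$$\ln\frac{\tau_j}{\tau_{j+1}}=s_\nu\left(\frac{\beta_j+\beta_{j+1}}2-\beta_i\right).$$

This is negative for $j<i$ and positive for $j\ge i$. So $\tau_j$ decreases as $j$ moves away from $i$ in either direction. In the block containing $i$, the right side equals $J'(j-i+\frac12)$. Consequently,

$$\tau_j=e^{-J'(j-i)^2/2}\quad(|j-i|\le h),\qquad\tau_j\le e^{-J'h^2/2}\quad(|j-i|>h).\tag{11}$$

Put $x_j=\tau_ja_j/(e^{\eta H}w_j)$ for $0\le j\le N$, and $x_j=0$ for all other integers $j$. Then

$$B(\beta_i)=\frac{\sum_j(-1)^jx_j}{\sum_jx_j}.$$

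For $0\le j\le N$, we have $0\le x_j-\tau_j\le e^{-\eta H}$. We also have

$$\sum_{|l|>h}e^{-J'l^2/2}\le2e^{-J'h^2/2}\sum_{l\ge1}e^{-J'l}\le\frac2{J'}\,e^{-J'h^2/2}.$$

Together with (11), these estimates give

$$\xi:=\sum_{j\in\mathbb Z}\left|x_j-e^{-J'(j-i)^2/2}\right|\le(N+1)e^{-\eta H}+\left(N+1+\frac2{J'}\right)e^{-J'h^2/2}.$$

Now $N$ and $1/J'$ are $o(H)$, $J'h^2=\Theta(H/\Lambda)$, and $\ln H=o(H/\Lambda)$. Thus $\xi\le e^{-\Omega(H/\Lambda)}$, uniformly in $i$.

Since $\sum_jx_j\ge x_i\ge1$, comparison with (3) yields

$$(-1)^iB(\beta_i)\ge\Psi(J')-2\xi.$$

By Lemma 2, $\Psi(J')-\varepsilon\ge e^{-o(H/\Lambda)}$. Eventually this exceeds $2\xi+e^{-H/2}$. ■

**Theorem 9** *Along an admissible sequence, there are eventually $(H,d)$-systems with integer coefficients whose bias makes at least $(1-o(1))\sqrt{H\Lambda/J}$ swings of margin $\varepsilon+e^{-H/2}$ in the range $\beta\ge H/d$.*

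**Proof:** Each block has $\ell-2h+1$ consecutive interior indices. By Lemmas 7 and 8, the construction is a system that makes at least

$$W(\ell-2h)=(1-2\eta+o(1))\sqrt{\frac{1-3\eta}{1+\eta}}\ \sqrt{\frac{H\Lambda}J}$$

such swings, all at points $\beta_i\ge\beta_0=H/d$. The number $\eta$ was arbitrary. ■

Combining Corollary 6 and Theorem 9, we obtain the general result.

**Theorem 10** *Along every admissible sequence,*

$$S(H,d,\varepsilon)\sim\frac1\pi\sqrt{2\mu H\ln\frac d{\sqrt{\mu H}}}.$$

*The same holds if the coefficients are required to be integers.*

## 5 Game I: The Price of a Simple Rule

Not every system with integer coefficients comes from a view. Paths in a tree share labels, and every leaf contributes to $\Phi_L$ or $\Phi_R$ whether we want it to or not. We show that these constraints do not affect the leading term.

### 5.1 Swings on a tree

**Theorem 11** *Let $k\to\infty$, and let $\varepsilon=\varepsilon_k\in(0,1)$ satisfy*

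$$\ln\frac1\varepsilon=o(k),\qquad\ln\frac1{1-\varepsilon}=o\!\left(\frac k{\ln k}\right).$$

*Then*

$$S_k(\varepsilon)\sim\frac1\pi\sqrt{\mu\,\ln n\,\ln(k/\mu)}.$$

*In particular, for every fixed $\varepsilon\in(0,1)$,*

$$S_k(\varepsilon)\sim\sqrt{\frac{K(\sqrt{1-\varepsilon^4})}{4\pi K(\varepsilon^2)}\ \ln n\,\ln\ln n}.$$

**Proof:** By (1), the hypotheses give $\mu=o(k)$ and $1/\mu=o(k/\ln k)$. Whenever $H$ and $d$ are both $\Theta(k)$, we have

$$\Lambda=\tfrac12\ln(k/\mu)+O(1).$$

Thus $\Lambda\to\infty$, $\Lambda=O(\ln k)$, and $\mu\Lambda=o(k)$. It follows that $(H,d,\varepsilon)$ is admissible. The upper bound now comes from Example 1 and Corollary 6, since $\ln n\sim k\ln2$.

For the lower bound, fix $\zeta\in(0,1/4)$, and put

$$d=\lceil\zeta k\rceil,\qquad r=2d,\qquad H=(k-r)\ln2.$$

Let $(U,V)$ be the system given by Theorem 9. We encode it in the last $r$ levels of $T$, and label all earlier levels 0.

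The last $r$ levels form $2^{k-r}=e^H$ disjoint subtrees in $L$, and equally many in $R$. For $0\le E\le r$, say that such a subtree has *type $E$* if its first $E$ levels are labelled 0 and its other levels are labelled 1. A subtree of type $E$ contributes $2^{r-1}c^r\cdot e^{-\beta E}$ to $\Phi_L$ or $\Phi_R$.

For each $E\le d$, give type $E$ to as many subtrees of $L$ as the coefficient of $y^E$ in $U$. Do the same for $R$ and $V$. There are enough subtrees because $U(1)+V(1)\le e^H$. Give type $r$ to all the remaining subtrees. Then

$$\frac{\Phi_L}{2^{r-1}c^r}=U(e^{-\beta})+u(\beta),\qquad\frac{\Phi_R}{2^{r-1}c^r}=V(e^{-\beta})+v(\beta),$$

where $u,v\ge0$. For $\beta\ge H/d$, we have

$$u+v\le2e^He^{-r\beta}\le2e^{-H}.$$

Since $Z\ge1$, the bias of the view differs from the bias of $(U,V)$ by at most $2(u+v)\le4e^{-H}$ in this range. This is eventually less than $e^{-H/2}$. Every swing supplied by Theorem 9 is therefore a swing of margin $\varepsilon$ for the view. Hence

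$$S_k(\varepsilon)\ge(1-o(1))\sqrt{H\Lambda/J}=\left(\sqrt{1-2\zeta}-o(1)\right)\frac1\pi\sqrt{\mu\ln n\,\ln(k/\mu)}.$$

Let $\zeta\to0$. ■

### 5.2 The loss with $m$ thresholds

We can now answer the question with which we began.

**Theorem 12** *Let $k\to\infty$ and $m/\sqrt{\ln n\ln\ln n}\to x$. If $0<x<\infty$, then*

$$\mathrm{loss}_k(m)\longrightarrow\Psi\!\left(\frac1{2x^2}\right)=\prod_{j\ge1}\tanh^2\frac{2j-1}{8x^2}.$$

*The limit is 1 if $x=0$, and 0 if $x=\infty$.*

**Proof:** For fixed $\varepsilon$, Theorem 11 gives $S_k(\varepsilon)\sim\sqrt{\ln n\ln\ln n/(2J(\varepsilon))}$. By Lemma 1, eventually $\mathrm{loss}_k(m)\le\varepsilon$ if $J(\varepsilon)>1/(2x^2)$. Likewise, eventually $\mathrm{loss}_k(m)\ge\varepsilon$ if $J(\varepsilon)<1/(2x^2)$. By (4), the increasing function $\Psi$ is the inverse of $J$, and the result follows. ■

Because Theorem 11 allows $\varepsilon$ to vary, it also tells us how quickly the loss decays when more thresholds are available.

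**Corollary 13** *If $m/\sqrt{k\ln k}\to\infty$ and $m=o(k)$, then*

$$\ln\frac1{\mathrm{loss}_k(m)}\sim\frac{\pi^2m^2}{2\ln n\,\ln(k/m)}.$$

**Proof:** Call the right side $\mu^*$. Then $\mu^*\to\infty$, $\mu^*=o(k)$, and $\ln(k/\mu^*)\sim2\ln(k/m)$. Fix $\eta\in(0,1)$, and choose $\varepsilon_\pm$ so that $\mu(\varepsilon_\pm)=(1\pm\eta)\mu^*$. By (1), $\ln(1/\varepsilon_\pm)\sim(1\pm\eta)\mu^*$. Theorem 11 therefore applies, and gives $S_k(\varepsilon_\pm)\sim m\sqrt{1\pm\eta}$. By Lemma 1, eventually $\varepsilon_+\le\mathrm{loss}_k(m)\le\varepsilon_-$. Let $\eta\to0$. ■

## 6 Conclusions and Future Work

We have determined, asymptotically, how finely the player in Game I must distinguish among error probabilities in order to keep her loss below a given amount on every view. Two observations summarize the answer:

- For any fixed tolerance, $\Theta(\sqrt{\ln n\ln\ln n})$ thresholds are necessary and sufficient. On this scale the trade-off between thresholds and loss converges to an explicit theta quotient.
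- The reversals in the game can be decisive. To leading order, a view can make as many swings of a fixed margin as any Gibbs model with the same number of states and the same range of energies.

Our results concern the worst case. The views built in Section 5 are highly atypical, and we make no claim about the loss averaged over views. The factor $\sqrt{\ln\ln n}$ also depends on letting $p$ approach 0. For fixed $\varepsilon$ and fixed $p_0>0$, there are only $O(\sqrt k)$ swings with $p\ge p_0$. To see this, take $\delta=1$, $\alpha=k^{-1/2}$, and $b=2\ln((1-p_0)/p_0)$ in Lemma 3, and average as in Theorem 5. The exact constant for such a restricted range of $p$ remains to be found.

Another direction is to give the player more than two moves, for instance by asking her to choose among the subtrees at a fixed depth. The posterior then moves in a simplex, and we do not know what should replace the modulus of the slit disc.
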